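\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\I}{\mathcal I}

\title{Minimizing Latency in Ride and Delivery Services\\ without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das, Gollapudi, Kim, Panigrahi and Swamy gave constant-factor approximations for routing vehicles in a symmetric metric so as to minimize the sum of the completion times of point-to-point requests. All requests are known in advance, and a vehicle carries one at a time. We give a short, self-contained proof of all their approximation guarantees that needs no linear program, arborescence packing or concatenation graph. The algorithms are deterministic and run in polynomial time. The ratio is $\mu^*+\epsilon$, where $\mu^*<3.592$, for one vehicle without release times. With or without release times, it is $2\mu^*+\epsilon$ for vehicles sharing a depot, $16$ for multiple depots, and $13$ for multiple depots and point requests. With release times, Das et al.\ obtained $2.5\mu^*+\epsilon$, $41.184+\epsilon$ and $13.728+\epsilon$ in these three cases.
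\end{abstract}

\section{Introduction}\label{sec:intro}

A taxi or food-delivery service must decide which vehicle takes which order, and in what sequence. Each order has a pick-up point, a drop-off point, and often a time before which it cannot be collected. Customers care about when their orders arrive, so a natural goal is to minimize the sum of the arrival times, called the total latency.

Das et al.~\cite{DGKPS} showed that this problem has constant-factor approximations. Their proofs build on the machinery of Post and Swamy~\cite{PS}. For one depot, they solve a time-indexed linear program with exponentially many constraints, decompose its solution by an arborescence-packing theorem, and select trees using a lower envelope and a concatenation graph. For several depots, they reduce to requests located at single points and round a configuration LP, whose solution in turn requires a bicriteria algorithm for orienteering. How much of this is needed? We show that one elementary procedure for finding prize-collecting trees, together with some averaging, gives all of their ratios and improves most of them.

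\subsection{Our Contributions}

Section~\ref{sec:prob} defines the problems, and Section~\ref{sec:frame} proves four known facts on which the algorithms rest. No outside result is used. The rest of the proof has three parts, whose guarantees are listed in Table~\ref{tbl}.
\begin{enumerate}
\item (Section~\ref{sec:single}) For a single depot, each phase chooses at random between two trees. The more expensive tree misses fewer requests, and this negative correlation bounds the latency directly, with no concatenation graph. We share a tree among the vehicles by cutting its traversal at a random rotation. No piece has to be reversed, which is where \cite{DGKPS} loses an extra factor.
\item (Section~\ref{sec:multi}) For multiple depots, we patch two such trees into one tour and choose tours greedily. This replaces the configuration LP, its orienteering subroutine and the reduction to point requests.
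\item (Section~\ref{sec:release}) Both multi-vehicle schedules respect release times as they stand, so these need no separate analysis of the latency.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & P2P & Point, release times & P2P, release times\\
\hline\hline
MLP & 3.592 (3.592) & 7.183 (7.183) & 7.183 (7.183)\\
Single-depot $k$-MLP & \textbf{7.183} (8.978) & 7.183 (7.183) & \textbf{7.183} (8.978)\\
Multi-depot $k$-MLP & \textbf{16} (25.488) & \textbf{13} (13.728) & \textbf{16} (41.184)\\
\hline
\end{tabular}
\caption{Ratios proved here for point and point-to-point (P2P) requests. The nine ratios proved in \cite{DGKPS} are in parentheses.}
\label{tbl}
\end{table}

\subsection{Related Work}

Blum et al.~\cite{BCC} obtained the first constant ratio for the minimum latency problem by concatenating tours of geometrically growing length. Goemans and Kleinberg~\cite{GK} introduced the concatenation graph, and the random geometric scale that produces the constant $\mu^*$. Archer, Levin and Williamson~\cite{ALW} showed that Lagrangian trees suffice, and Chaudhuri et al.~\cite{CGRT} reached the ratio $\mu^*$ by comparing trees with paths. For several vehicles, point requests and no release times, Post and Swamy~\cite{PS} obtained $2\mu^*$ for one depot and $8.497$ for multiple depots. In that last special case their ratio is better than our $13$.

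The closest earlier simplification is due to Dezfuli, Friggstad, Post and Swamy~\cite{DFPS}. They find prize-collecting trees combinatorially, and so remove the LP from a single-depot algorithm of \cite{PS} for point requests. That algorithm still uses the concatenation graph. Lemma~\ref{lem:pc} and its proof are theirs, in condensed form, and Lemma~\ref{lem:two} is a version of the bipoint trees of \cite{PS,DFPS}. From Das et al.~\cite{DGKPS} we take the directed costs $c'$, the remark that a tree can be traversed in either direction, and the idea of absorbing waiting time into the first leg of a tour. They also note that their single-depot trees can be found without the time-indexed LP.

Several other devices are borrowed. Cutting a tour at a random rotation comes from capacitated vehicle routing~\cite{HR}. Lemma~\ref{lem:tour} combines the patching of two Lagrangian trees~\cite{Garg}, the guessing of a few nodes of an optimal solution~\cite{AK,CGRT}, and a variant of the regret costs of \cite{FS}. The greedy rule in Algorithm~\ref{alg:multi} is that of Chekuri and Kumar~\cite{CK}, run in small steps as in the continuous greedy method~\cite{CCPV}. Its analysis through a coverage recurrence follows \cite{PS}. Handling release times by starting geometric phases late is standard in scheduling~\cite{HSSW}.

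Recent work on neighboring problems concerns Euclidean instances~\cite{SD}, requests that arrive online~\cite{MS}, and dial-a-ride with the total-distance objective~\cite{ZX}.

\section{Problem Formulation}\label{sec:prob}

An instance of \emph{multi-depot $k$-MLP with point-to-point requests} consists of a finite symmetric metric $c$, unit-speed vehicles at depots $r_1,\dots,r_k$, and a set $R$ of $n$ requests. Request $v$ has a source $s_v$, a destination $d_v$ and a release time $T_v\ge0$. A vehicle serves $v$ by leaving $s_v$ no earlier than $T_v$ and driving directly to $d_v$. The arrival time, measured from time $0$ as in \cite{DGKPS}, is the \emph{latency} of $v$. We must serve all requests with minimum total latency $\OPT$.

The problem is \emph{single-depot} if all depots coincide, and is called \emph{MLP} if $k=1$. A \emph{point request} has $s_v=d_v$. An instance \emph{without release times} has $T_v=0$ for all $v$.

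We scale all data to integers. Requests that can be completed at time $0$ are served at once and removed, so every latency is at least $1$. Our schedules may contain idle time and repeated requests. Deleting these does not increase any latency.

\paragraph{Notations.}
Let $\I$ be the input size, and let $\mu^*<3.5912$ be the root of $\mu\ln\mu=\mu+1$. Regard a depot $r$ as a dummy request with $s_r=d_r=r$, and put
\[
c'(u,v)=c(d_u,s_v)+c(s_v,d_v).
\]
This is the driving time needed to complete $v$ after $u$. The costs $c'$ satisfy the directed triangle inequality, and $c'(u,v)\ge c(d_u,d_v)$. A \emph{path} is a depot followed by a sequence of distinct requests, and a \emph{tour} also returns to the depot. Their lengths are measured by $c'$ unless stated otherwise. The requests that can individually be completed from $r$ by time $t$ form the set
\[
R(r,t)=\bigl\{v\in R:\ \max\{c(r,s_v),T_v\}+c(s_v,d_v)\le t\bigr\}.
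\]

Fix an optimal solution, and let $P_i(t)$ be the path of the requests that vehicle $i$ completes by time $t$. It has length at most $t$, and its requests lie in $R(r_i,t)$. Let $U(t)$ be the number of requests on none of $P_1(t),\dots,P_k(t)$. Then
\[
\OPT=\int_0^\infty U(t)\,dt .
\]
The function $U$ is nonincreasing and equals $n$ for $t<1$. It vanishes for $t\ge H:=\max_vT_v+2n\Delta$, where $\Delta$ is the largest distance.

\section{Combinatorial Framework}\label{sec:frame}

Consider a complete loopless digraph on a set $S$ and a root $r\notin S$. It has rational arc costs $a\ge0$ and node weights $w_v\in\mathbb Q_{\ge0}\cup\{\infty\}$ for $v\in S$. A \emph{tree} is an out-arborescence rooted at $r$, not necessarily spanning. Let $X$ be a tree or a finite family of walks starting at $r$. We write $a(X)$ for its cost, counting arcs with multiplicity, and $m(X)$ for the weight of the nodes of $S$ that it misses.

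\begin{lemma}[\cite{DFPS}]\label{lem:pc}
In polynomial time one can find a tree $Q$ such that $a(Q)+m(Q)\le a(P)+m(P)$ for every family $P$ of walks from $r$.
\end{lemma}

\begin{proof}
Call $a+m$ the \emph{value}. We may give all arcs into $r$ cost $0$, and then regard $P$ as one closed walk. We use induction on $|S|$, the case $S=\emptyset$ being trivial.

For each $v\in S$, let $\theta_v$ be the minimum of $w_v$ and the costs of the arcs entering $v$, and subtract $\theta_v$ from all these numbers. The value of every tree falls by exactly $\sum_v\theta_v$, and the value of $P$ falls by at least as much. So it suffices to treat the new instance.

If some $w_v$ is now $0$, delete $v$ and replace each $a(x,y)$ by $\min\{a(x,y),\,a(x,v)+a(v,y)\}$. Otherwise every node, including $r$, has an entering arc of cost $0$, so there is a cycle of cost $0$. Contract it, adding up its weights and keeping the cheapest of any parallel arcs. The new node is the root if the cycle contains $r$.

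In both cases $P$ becomes a closed walk of no greater value in a smaller instance. Solve that instance recursively, and undo the change by expanding the arcs that stand for detours through $v$, or by restoring the cycle if the tree contains its node. The value does not increase, and all nodes of the resulting subgraph are reachable from $r$. Return a spanning tree of this subgraph.
\end{proof}

A \emph{bipoint tree} is a random tree $Q$ that equals $Q^+$ with some probability $p<1$ and $Q^-$ otherwise, where $a(Q^-)\le a(Q^+)$ and $m(Q^-)\ge m(Q^+)$. The two trees may coincide.

\begin{lemma}[cf.\ \cite{PS,DFPS}]\label{lem:two}
Let the arc costs be integers and let $B\ge0$ be given. Suppose that the least value $m^*$ of $m(P)$, over families $P$ of walks from $r$ with $a(P)\le B$, is finite. Then in polynomial time one can find a bipoint tree $Q$ with $\E a(Q)\le B$ and $\E m(Q)\le m^*$.
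\end{lemma}

\begin{proof}
Round $B$ down, and scale the finite weights to integers with sum $W$. Let $C$ be the sum of all arc costs. For $\lambda\ge0$, Lemma~\ref{lem:pc} with costs $\lambda a$ gives a tree $Q_\lambda$ such that
\begin{equation}\label{eq:lag}
m(Q_\lambda)-m^*\le\lambda\bigl(B-a(Q_\lambda)\bigr).
\end{equation}
If $a(Q_0)\le B$, return $Q_0$. Otherwise note that $a(Q_{W+1})\le B$, by \eqref{eq:lag}, $m^*\le W$ and integrality. Bisection therefore finds $\lambda^+<\lambda^-<\lambda^++C^{-2}$ whose trees satisfy $a(Q^-)\le B<a(Q^+)$. Let $p=(B-a(Q^-))/(a(Q^+)-a(Q^-))$, so that $\E a(Q)=B$. Averaging \eqref{eq:lag} gives
\[
\E m(Q)-m^*\le(\lambda^--\lambda^+)\,p\,\bigl(a(Q^+)-B\bigr)<1/C .
\]
The left side is a fraction with denominator $a(Q^+)-a(Q^-)\le C$, so it is at most $0$. Finally, if $m(Q^-)<m(Q^+)$, replace $Q^+$ by $Q^-$.
\end{proof}

From now on $r$ is a depot, $S$ is a set of requests, and $a=c'$. A vehicle \emph{traverses} a tree $Q$ in depth-first order as follows. It descends an arc $(u,v)$ by driving $d_u\to s_v\to d_v$, which serves $v$. It later ascends the arc by driving from $d_v$ to $d_u$. We allot time $c'(u,v)$ to each of the two moves, so the traversal takes exactly $2c'(Q)$. Here we ignore release times.

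\begin{lemma}\label{lem:dfs}
Let $Q$ be a tree.
\begin{enumerate}
\item[(i)] Given a set $X$ of its requests, one can find a traversal that completes them at average time at most $c'(Q)$.
\item[(ii)] For any node $z$ of $Q$, a vehicle can start at $r$, serve all requests of $Q$ and stop at $d_z$ within time $2c'(Q)-c(r,d_z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take any traversal and its mirror image, which passes through the nodes of $Q$ in reverse order. The times at which they first reach a given node add up to at most $2c'(Q)$. Use the better of the two.

(ii) Always enter the branch containing $z$ last, and omit the final ascent from $z$ to $r$.
\end{proof}

\begin{lemma}[cf.\ \cite{GK}]\label{lem:times}
Let $\gamma>1$ and $\epsilon>0$. For some integer multiple $x$ of $\epsilon$ in $[1,\gamma+\epsilon]$, the times $t_j=x\gamma^j$ satisfy
\[
\sum_{j\in\mathbb Z}t_jU(t_j)\le\frac{1+\epsilon}{\ln\gamma}\,\OPT .
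\]
\end{lemma}

\begin{proof}
If $x=\gamma^\xi$ with $\xi$ uniform in $[0,1)$, the sum has expectation $\int_{-\infty}^\infty\gamma^sU(\gamma^s)\,ds=\OPT/\ln\gamma$. Take an $x$ that does at least this well and round it up. Each $t_j$ grows by a factor of at most $1+\epsilon$, and $U(t_j)$ does not grow.
\end{proof}

Both algorithms below use rational $\gamma$ and $\epsilon$, try every candidate $x$, and keep the best solution. We may thus assume the inequality of Lemma~\ref{lem:times}. Shift the indices so that $t_0<1\le t_1$, and let $J=O(1+\log H)$ be the first index with $t_J\ge H$.

\section{Point-to-Point Requests}\label{sec:p2p}

This section proves the following results for instances without release times. All three algorithms are deterministic.

\begin{theorem}\label{thm:mlp}
For every $\epsilon>0$, MLP with point-to-point requests and no release times has a $(\mu^*+\epsilon)$-approximation running in time $\poly(\I,1/\epsilon)$.
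\end{theorem}

\begin{theorem}\label{thm:single}
For every $\epsilon>0$, single-depot $k$-MLP with point-to-point requests has a $(2\mu^*+\epsilon)$-approximation running in time $\poly(\I,1/\epsilon)$.
\end{theorem}

\begin{theorem}\label{thm:multi}
Multi-depot $k$-MLP with point-to-point requests has a polynomial-time $16$-approximation. For point requests the ratio is $13$.
\end{theorem}

None of the estimates below uses $T_v=0$. They remain valid when $R(r,t)$, $U$ and $\OPT$ are defined with release times. What is left for Section~\ref{sec:release} is to check that the schedules of Theorems~\ref{thm:single} and~\ref{thm:multi} never start a request too early.

\subsection{Single Depot}\label{sec:single}

Let $r$ be the depot. We first show how $k$ vehicles share a tree.

\begin{lemma}\label{lem:split}
Let $Q$ be a tree whose requests lie in $R(r,t)$, let $X$ be a set of these requests, and let $L=2t+2c'(Q)/k$. In polynomial time one can find a schedule in which the $k$ vehicles serve $X$ and are back at $r$ by time $L$, and the average completion time in $X$ is at most $L/2$.
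\end{lemma}

\begin{proof}
If $c'(Q)=0$, all of $X$ lies at $r$ and we serve it at time $t$. Otherwise view a traversal of $Q$ as a circle of length $2c'(Q)$, and mark each request of $X$ where it is completed. Coinciding marks keep their cyclic order in the traversal. Cut the circle into $k$ equal half-open segments at a uniformly random rotation, and give one segment to each vehicle.

A vehicle whose segment contains marks serves the first marked request directly from $r$ and idles until time $t$. It then follows the traversal to its last mark and drives home. The first and last legs take at most $t$ each, as $X\subseteq R(r,t)$. So the vehicle is home by time $L$.

A request at distance $y$ from the start of its segment is completed by time $t+y$, and $\E y=c'(Q)/k$. Hence for some rotation the average of $t+y$ is at most $L/2$. Moving the cuts forward until one meets a mark only decreases the distances $y$, so it suffices to try $|X|$ rotations.
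\end{proof}

\begin{algorithm}\label{alg:single}
For $j=1,\dots,J$, run the following phase.
\begin{enumerate}
\item Apply Lemma~\ref{lem:two} to $S=R(r,t_j)$ with unit weights and $B=kt_j$. Draw a tree $Q_j$ from the result, independently of the other phases.
\item Serve the still unserved requests of $Q_j$ by Lemma~\ref{lem:split}, in time $L_j=2t_j+2c'(Q_j)/k$. For Theorem~\ref{thm:mlp}, use Lemma~\ref{lem:dfs}(i) instead, with $L_j=2c'(Q_j)$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:mlp} and~\ref{thm:single}]
Let $\kappa=1$ for Theorem~\ref{thm:mlp} and $\kappa=2$ for Theorem~\ref{thm:single}. Let $M_j$ be the number of requests of $R$ outside $Q_j$, and let $M_0=n=U(t_0)$. The paths $P_1(t_j),\dots,P_k(t_j)$ have total cost at most $kt_j$, so Lemma~\ref{lem:two} gives
\[
\E L_j\le2\kappa t_j,\qquad \E M_j\le U(t_j).
\]
In particular $M_J=0$, so every request is served.

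Let $N_j\le M_j$ be the number of requests unserved after phase $j$. That phase adds $L_j$ to the latency of each of them. It adds at most $L_j/2$ on average to the latencies of the $N_{j-1}-N_j$ requests that it serves. The total latency is therefore at most
\[
\Phi=\sum_{j=1}^J\frac{L_j}{2}\,(M_{j-1}+M_j).
\]
Now $L_j$ is independent of $M_{j-1}$. Also $\E[L_jM_j]\le\E L_j\cdot\E M_j$, because passing from $Q_j^-$ to $Q_j^+$ can only raise $L_j$ and lower $M_j$. With Lemma~\ref{lem:times} we get
\[
\E\Phi\le\kappa\sum_{j=1}^Jt_j\bigl(U(t_{j-1})+U(t_j)\bigr)
\le\kappa\,(1+\epsilon)\,\frac{\gamma+1}{\ln\gamma}\,\OPT .
\]
The last fraction equals $\mu^*$ at $\gamma=\mu^*$. Take a rational $\gamma$ within $\epsilon$ of $\mu^*$ and rescale $\epsilon$.

Each term of $\Phi$ depends on at most two of the trees. So we can fix the trees one at a time, in polynomial time, without increasing the conditional expectation of $\Phi$.
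\end{proof}

\subsection{Multiple Depots}\label{sec:multi}

Vehicles at different depots may be unable to share an expensive tree, so a bound on its expected cost is no longer enough. We turn a bipoint tree into a single tour of bounded length. Write $w(X)$ for the total weight of the requests in $X$.

\begin{lemma}\label{lem:tour}
Given a depot $r$, a time $t>0$ and finite weights $w\ge0$, one can find in polynomial time a tour from $r$ within $R(r,t)$ that has length at most $3t$, and whose weight is at least that of every path from $r$ within $R(r,t)$ of length at most $t$.
\end{lemma}

\begin{proof}
Let $P$ be the heaviest such path. Put $D(v)=c(r,d_v)$ and
\[
b(u,v)=c'(u,v)+D(v)-D(u).
\]
The costs $b$ are nonnegative and satisfy the triangle inequality. A sequence from $u$ to $v$ has $b$-length equal to its $c'$-length plus $D(v)-D(u)$. In particular $b(P)\le2t$.

Walk along $P$, and call a request an \emph{anchor} if the $b$-length covered since the previous anchor exceeds $2t/5$. The depot is the first anchor. There are at most four others, so we can guess the set $Z$ of anchors. That is, we try all choices, discard those for which the construction fails, and keep the heaviest tour of length at most $3t$.

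Let $S$ consist of the requests in $Z$ and all $v\in R(r,t)$ with $b(z,v)\le2t/5$ for some $z\in Z$. It contains all requests of $P$. Apply Lemma~\ref{lem:two} to $S$ with $B=t$, giving the anchors infinite weight. Both trees then contain $Z$. With $a^\pm=c'(Q^\pm)$ and the original weights,
\begin{equation}\label{eq:mix}
(1-p)a^-+pa^+\le t,\qquad w(Q^+)\ge(1-p)\,w(Q^-)+p\,w(Q^+)\ge w(P).
\end{equation}
If $a^+\le3t/2$, traverse $Q^+$ and we are done. Otherwise let $y=a^-/t\in[0,1]$. Then \eqref{eq:mix} gives $p\le(1-y)/(1.5-y)$. Since $y^2-1.3y+0.45>0$, it follows that
\begin{equation}\label{eq:pa}
pa^-\le\frac{y(1-y)}{1.5-y}\,t\le0.3\,t .
\end{equation}

The tour through the requests of $Q^+$ in depth-first order has $c'$-length at most $2a^+$, and its $b$-length is the same. Hence the requests in $Q^+$ but not in $Q^-$ can be placed on a circle of length $2a^+$ so that the gap from each $u$ to the next request $v$ is at least $b(u,v)$. A random segment of length $2pa^+$ contains each of them with probability $p$. So the heaviest such segment holds a sequence $v_1,\dots,v_h$ of $b$-length at most $2pa^+$ and weight at least $p\,(w(Q^+)-w(Q^-))$. By \eqref{eq:mix}, this sequence and $Q^-$ together weigh at least $w(P)$.

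If $h=0$, traverse $Q^-$. Otherwise $v_1\notin Z$, so some $z\in Z$ has $b(z,v_1)\le0.4t$. Serve $Q^-$ and stop at $d_z$, which takes at most $2a^--D(z)$ by Lemma~\ref{lem:dfs}(ii). Then serve $v_1,\dots,v_h$ and drive home, which takes $D(z)$ plus the $b$-length of $z,v_1,\dots,v_h$. By \eqref{eq:mix} and \eqref{eq:pa}, the total is at most
\[
2a^-+0.4t+2pa^+\le2t+2pa^-+0.4t\le3t.\qedhere
\]
\end{proof}

We now take $\gamma=8/5$ and $\epsilon=1/500$. Phase $j$ occupies the time interval $[5t_j,8t_j]$, which ends where the next one begins.

\begin{algorithm}\label{alg:multi}
Set $w_v=1$ for every request. For $j=1,\dots,J-1$, do the following.
\begin{enumerate}
\item Perform $30$ rounds. In each round, for $i=1,\dots,k$ in turn, compute a tour for vehicle $i$ by Lemma~\ref{lem:tour} with $r_i$, $t_j$ and the current weights, and multiply the weight of each request on that tour by $29/30$.
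\item Each vehicle independently picks one of its $30$ tours uniformly at random, and starts it at time $5t_j$.
\end{enumerate}
At time $5t_J$, vehicle $1$ starts a tour through all requests. Its length is at most $(2n+1)\Delta\le3t_J$.
\end{algorithm}

For $1\le j<J$, let $W_j$ be the total weight after phase $j$. Put $W_j=n$ for $j\le0$ and $W_J=0$.

\begin{lemma}\label{lem:cover}
Let $q=(30/31)^{30}<3/8$. For every $j\le J$,
\begin{enumerate}
\item[(i)] the expected number of requests unserved after phase $j$ is at most $W_j$;
\item[(ii)] $W_j\le qW_{j-1}+(1-q)U(t_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are immediate for $j\le0$ and for $j=J$, so let $1\le j<J$.

(i) If $v$ lies on $h$ of the tours of one vehicle in one phase, that vehicle's choice misses $v$ with probability $1-h/30\le(29/30)^h$. The lists of tours do not depend on the random choices. By independence, $v$ is unserved with probability at most its current weight.

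(ii) Suppose a round of phase $j$ lowers the total weight from $W$ to $W'$ and ends with weights $w'$. Weights only decrease, so the tour of vehicle $i$ weighed at least $w'(P_i(t_j))$ when it was computed. As all weights are at most $1$,
\[
W-W'\ge\frac1{30}\sum_{i=1}^kw'(P_i(t_j))\ge\frac1{30}\bigl(W'-U(t_j)\bigr).
\]
Thus $W'-U(t_j)\le\frac{30}{31}\,(W-U(t_j))$. Apply this to all $30$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $A=\sum_{j\le J}t_jW_j$, which is finite. Multiplying Lemma~\ref{lem:cover}(ii) by $t_j$ and summing gives $A\le q\gamma A+(1-q)\sum_jt_jU(t_j)$. Since $q<3/8$, we have $(1-q)/(1-q\gamma)\le25/16$, and so $A\le\frac{25}{16}\sum_jt_jU(t_j)$.

If request $v$ is first served in phase $\ell$, put $\tau_v=t_\ell=(\gamma-1)\sum_{j<\ell}t_j$. By Lemma~\ref{lem:cover}(i), Lemma~\ref{lem:times} and $\ln\gamma>0.47$,
\[
\E\sum_v\tau_v\le(\gamma-1)A\le\frac35\cdot\frac{25}{16}\cdot\frac{1.002}{0.47}\,\OPT\le2\,\OPT .
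\]
The probability that $v$ is unserved after a given phase is an explicit product, also when some of the choices are fixed. So we can fix the choices one at a time, by conditional expectations, and obtain $\sum_v\tau_v\le2\,\OPT$ deterministically. There are at most $30kJ$ weight updates, so all numbers have polynomial size.

The latency of $v$ is at most $8\tau_v$, which gives the ratio $16$. For point requests, assign each request to one chosen tour that contains it in its phase. A tour of phase $j$ can now be driven in either direction, and the two times needed to reach a request add up to at most $3t_j$. In the better direction, the requests assigned to the tour have average latency at most $6.5\,t_j$. This gives the ratio $13$.
\end{proof}

\section{Release-Time Constraints}\label{sec:release}

The multi-vehicle algorithms keep their ratios under release times. They remain deterministic, and the first theorem includes the case $k=1$.

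\begin{theorem}\label{thm:single-rt}
For every $\epsilon>0$, single-depot $k$-MLP with release times, with point or point-to-point requests, has a $(2\mu^*+\epsilon)$-approximation running in time $\poly(\I,1/\epsilon)$.
\end{theorem}

\begin{theorem}\label{thm:multi-rt}
Multi-depot $k$-MLP with release times has a polynomial-time $13$-approximation for point requests, and a polynomial-time $16$-approximation for point-to-point requests.
\end{theorem}

The latency bounds were proved in Section~\ref{sec:p2p}, so only feasibility remains.

\subsection{Single Depot: Proof of Theorem~\ref{thm:single-rt}}

Run Algorithm~\ref{alg:single} with Lemma~\ref{lem:split}, even if $k=1$. Suppose phase $j$ starts at time $\sigma\ge0$. A vehicle may have to wait for its first request $v$. Since $v\in R(r,t_j)$, it still completes $v$ by time
\[
\max\{\sigma+c(r,s_v),T_v\}+c(s_v,d_v)\le\sigma+t_j,
\]
as the schedule requires. It starts its other requests at time $\sigma+t_j$ or later, when all of $R(r,t_j)$ has been released.\qed

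\subsection{Multiple Depots: Proof of Theorem~\ref{thm:multi-rt}}

In Algorithm~\ref{alg:multi}, every request $v$ on a tour of phase $j$ has $T_v\le t_j$. For $j<J$ this holds because $v\in R(r_i,t_j)$ for some $i$, and for $j=J$ because $t_J\ge H$. The tour starts only at time $5t_j$.\qed

\end{document}
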